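# Semi-Supervised Min-Sum Clustering with Relative Error

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many points a user must label before a polynomial-time algorithm can match the min-sum cost of the user's $k$-clustering up to a factor $1+\epsilon$. Earlier algorithms either have an additive error proportional to $n^2$ times the diameter, or use a label for each of the $n$ points. We show that $\tilde O(k/\epsilon^2)$ cluster-assignment queries suffice in every metric space. For distances of negative type, which include the Euclidean, squared Euclidean, $\ell_1$ and cosine distances, $\tilde O(k/\epsilon)$ queries suffice. These bounds do not depend on $n$, the dimension or the aspect ratio. The user's clustering need not be optimal, balanced or well separated. For negative type, neither exponent can be lowered unless 3-SAT has a $2^{m^{1-\Omega(1)}}$-time algorithm.

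## CCS CONCEPTS

• **Theory of computation** → **Facility location and clustering**; **Semi-supervised learning**.

## KEYWORDS

semi-supervised learning, min-sum clustering, label complexity, sensitivity sampling

## 1 INTRODUCTION

The min-sum objective scores a clustering by the total distance between points in the same cluster. It needs no cluster centers and no coordinates. It is also hard to optimize: in general metrics it is NP-hard to approximate within a factor 1.415 [8].

Supervision is one way around this hardness. Voevodski [21] lets the algorithm ask for the cluster of any point, either in an optimal clustering or in a fixed *user clustering*. With distances scaled to $[0,1]$, that algorithm makes $O(\epsilon^{-3}\log\frac{k}{\epsilon\delta})$ queries and matches the min-sum cost of the queried clustering up to an additive $O(\epsilon n^2)$. It does not use the triangle inequality.

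For a minimization problem, an additive guarantee is weakest when the data is well clustered. A single distant outlier can make the optimal cost arbitrarily small after scaling, and the guarantee then says nothing. This leads to our question. If the distances do satisfy the triangle inequality, can a few labels give a *relative* error?

For center-based objectives, it is enough to learn the centers. For min-sum, the cost of placing a point also depends on the size of the cluster that receives it. A user cluster may be a negligible fraction of the points around it and still carry most of the cost. We cannot expect to find such a cluster by sampling, much less to estimate its size.

### 1.1 Our Results

Let $\phi$ be the cost of an arbitrary user clustering with $k$ clusters. We give an algorithm, polynomial in $n$, $k$ and $1/\epsilon$, that outputs a $k$-clustering of cost at most $(1+\epsilon)\phi$ using $\tilde O(k/\epsilon^2)$ queries (Theorem 3.1). Here $\tilde O$ hides powers of $\log(k/\epsilon)$. The triangle inequality is only needed up to a constant factor, so fixed powers of metrics are covered.

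For distances of negative type we reduce the number of queries to $\tilde O(k/\epsilon)$ (Theorem 3.6). This class contains one minus cosine similarity, the distance used for text in [21].

We also give conditional lower bounds (Theorem 4.1). Both exponents in $k/\epsilon$ are optimal. Without any triangle inequality, $n^{1-c}$ queries do not suffice for any $c>0$, even when $k=3$.

### 1.2 Related Work

Ashtiani et al. [3] introduce same-cluster queries for $k$-means under a margin assumption. Ailon et al. [1] obtain a $(1+\epsilon)$-approximation without it, using $\mathrm{poly}(k/\epsilon)$ queries. Gamlath et al. [12] also treat center-based objectives in finite metrics.

For metric min-sum without supervision, Behsaz et al. [5] give an $O(\log n)$-approximation, improving on Bartal et al. [4]. Fernandez de la Vega et al. [11] give an approximation scheme for fixed $k$. Karthik et al. give parameterized schemes for squared Euclidean distances [15] and for general metrics [16]. Unsupervised schemes cannot be polynomial in $k$, because both problems are APX-hard [8, 15].

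The closest supervised results are those of [21] and [15]. For squared Euclidean distances, Karthik et al. [15] obtain a ratio $1+O(\alpha)$ from a predicted label for every point, when each cluster has a small error rate $\alpha$. Their algorithm tolerates adversarial errors, which ours does not. To our knowledge, no earlier polynomial-time $(1+\epsilon)$-approximation for min-sum uses $\mathrm{poly}(k/\epsilon)$ labels.

We use several known ideas. Sensitivities and the bound on their sum come from Langberg and Schulman [17]. Our leave-one-out argument follows the one of Cohen et al. [7] for leverage scores. Our initial partition combines radii in the style of Mettu and Plaxton [18] with the rings of Chen [6]; Dallal and Krauthgamer [9] also group points by a local scale to build min-sum coresets. Replacing a quadratic objective by sampled estimates goes back to Arora et al. [2], and Ghoshal et al. [13] penalize deviations from such estimates. The $1/\epsilon$ rate is analogous to the centroid sampling bound of Inaba et al. [14].

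## 2 PRELIMINARIES

Let $X$ be a set of $n$ points with a symmetric distance $d\ge0$, where $d(x,x)=0$. The cost of a $k$-clustering $C_1,\dots,C_k$ is $\sum_j\sum_{x,y\in C_j}d(x,y)$. The inner sum is over ordered pairs, and clusters may be empty. We write $OPT$ for the minimum cost. Throughout, $k\ge2$ and $\epsilon,\delta\in(0,1/2]$.

### 2.1 Distance Functions

We call $d$ a *$\kappa$-metric* if $d(x,z)\le\kappa(d(x,y)+d(y,z))$ for all $x,y,z$. We treat $\kappa\ge1$ as a constant. We say that $d$ has *negative type* if $d(x,y)=\|v_x-v_y\|_2^2$ for some vectors $v_x$, which need not be given. Such a distance is a 2-metric.

We may assume that $n>4k$, since otherwise we query every point. We may also assume that distinct points have positive distance. To see this, note that being at distance zero is an equivalence relation. If it has at most $k$ classes, they form a clustering of cost zero. Otherwise $OPT\ge d_{\min}$, the least positive distance. Adding $\epsilon d_{\min}/n^2$ to all distances between distinct points then changes every cost by a factor of at most $1+\epsilon$, and preserves both properties above.

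Our algorithm solves linear and convex quadratic programs. We write square roots exactly; close rational approximations affect only the constants.

### 2.2 Notation and Definitions

**Definition 2.1 (User Query).** *A user holds a fixed clustering $C_1,\dots,C_k$ of cost $\phi$. A query for $y$ returns the index $j$ such that $y\in C_j$.*

A *measure* is a function $\mu:X\to\mathbb R_{\ge0}$. We identify sets with their indicator functions, and write $\mathbf 1_y$ for the indicator of $\{y\}$. Products of functions are pointwise. Define
$$\langle f,\mu\rangle=\sum_y f(y)\mu(y),\qquad d(x,\mu)=\sum_y d(x,y)\mu(y),$$
$$d(\mu,\nu)=\sum_x\mu(x)d(x,\nu),\qquad \Phi(\mu)=d(\mu,\mu).$$
We use the same notation for signed functions.

A *fractional clustering* consists of measures $\mu_1,\dots,\mu_k$ that sum to 1 at every point. Assigning the points independently with these probabilities gives expected cost $\sum_j\Phi(\mu_j)$, because $d(x,x)=0$. By conditional expectations, we can therefore round without increasing the cost.

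**Definition 2.2 (Domination and Sensitivity).** *We write $\mu\preceq\nu$ if $d(x,\mu)\le d(x,\nu)$ for every $x\in X$. The sensitivity $\sigma(y\mid\nu)\in(0,\infty]$ is the least $s$ such that $\mathbf 1_y\preceq s\nu$, and is $\infty$ if there is none.*

Domination is a system of linear inequalities. It implies $d(\mu,z)\le d(\nu,z)$ for every measure $z$, and hence $\Phi(\mu)\le\Phi(\nu)$. Summing over points gives
$$\mu\preceq\Big(\sum_{y:\,\mu(y)>0}\mu(y)\,\sigma(y\mid\nu)\Big)\,\nu \tag{1}$$
whenever the coefficient is finite. Let $S=2\kappa^2+\kappa$.

**Proposition 2.3.** *For every measure $\mu$, the sum of $\mu(y)\sigma(y\mid\mu)$ over its support is at most $S$.*

*Proof.* If the support has at most one point, the sum is at most 1. Otherwise let $m$ be the total mass, and let $c\in X$ minimize $d(c,\mu)$, which is positive. For every $x$ we have $m\,d(x,c)\le\kappa(d(x,\mu)+d(c,\mu))\le2\kappa\, d(x,\mu)$. Hence
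$$d(x,y)\le\kappa d(x,c)+\kappa d(c,y)\le\Big(\frac{2\kappa^2}{m}+\frac{\kappa\, d(c,y)}{d(c,\mu)}\Big)d(x,\mu).$$
The bracket bounds $\sigma(y\mid\mu)$, and its sum against $\mu$ is $S$. □

**Definition 2.4 (Sample).** *Let $p$ be a distribution with support $U\subseteq X$. To take a $q$-sample from $p$, draw $y_1,\dots,y_q$ independently, query them, and form the measures*
$$A_j=\sum_{i:\,y_i\in C_j}\frac{\mathbf 1_{y_i}}{q\,p(y_i)},\qquad j=1,\dots,k.$$
*The deficit of cluster $j$ is $Z_j=\sum_{y\in C_j\cap U}\min\{q\,p(y),\ \sigma(y\mid A_j)\}$.*

**Proposition 2.5.** *A $q$-sample has the following properties.*

1. *$\mathbf E A_j=C_j\cap U$ and $\mathbf E\Phi(A_j)=(1-1/q)\Phi(C_j\cap U)$.*
2. *With probability at least $1/2$, $A_j\preceq 2S\,C_j$.*
3. *$\mathbf E Z_j\le2S$.*

*Proof.* Part 1 follows by expanding the sums, since a draw paired with itself contributes zero. For part 2, apply (1) with $\mu=A_j$ and $\nu=C_j$. The coefficient has mean at most $S$, and Markov's inequality applies.

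For part 3, draw $q+1$ points. Let $\beta_i=\mathbf 1_{y_i}/(q\,p(y_i))$ if $y_i\in C_j$, and $\beta_i=0$ otherwise. Put $B=\sum_i\beta_i$. For $y_i\in C_j$ let $t_i=\sigma(y_i\mid B)/(q\,p(y_i))$. Then $\beta_i\preceq t_iB$, and $\sum_i t_i\le S$ by Proposition 2.3. If $t_i\le1/2$, rearranging gives $\beta_i\preceq2t_i(B-\beta_i)$. So in all cases
$$\min\Big\{1,\frac{\sigma(y_i\mid B-\beta_i)}{q\,p(y_i)}\Big\}\le2t_i .$$
Take the left side to be zero when $y_i\notin C_j$. The measure $B-\beta_i$ is distributed as $A_j$ and is independent of $y_i$, so the left side has mean $\mathbf EZ_j/q$. Summing over the $q+1$ draws proves the claim. □

Now let $A_j$ be the sum of at most $m$ samples, where each distribution may depend on earlier outcomes. Applying part 1 conditionally, from the last sample to the first, gives for every fixed measure $z$
$$\mathbf E A_j\le mC_j,\qquad \mathbf E\Phi(z+A_j)\le\Phi(z+mC_j). \tag{2}$$

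## 3 ALGORITHM

We outline the approach before giving the algorithm and its analysis.

### 3.1 General Idea

We do not try to estimate every user cluster. Instead we give each point a fallback cluster and a price for sending it there.

The first stage finds a clustering $G$ such that $\sum_j\Phi(C_j+G_j)$ is within a polylogarithmic factor of $\phi$. This says more than that $G$ is cheap: each $G_j$ can be merged with the user cluster of the same index. The fallback of a point is its cluster in $G$.

The second stage sets the prices and the sampling rates. It discards two kinds of points from the user clusters. The first kind is poorly represented by the samples, and has small total price. The second kind costs the user more than its price, so discarding it loses nothing. The remaining parts of the user clusters can be estimated with small variance.

The third stage turns these estimates into convex upper bounds on the cluster costs. A convex program then assigns all the points, and may use the fallback of any point by paying its price.

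### 3.2 Description and Performance Analysis

Let $T=\Theta(\log(k\epsilon^{-1}\log n))$ be an odd integer, with a sufficiently large implied constant. Algorithm 1 has an accuracy parameter $\eta\in(0,1)$. Its two subroutines and the functions $F_j$ are specified below. If a subroutine fails, we output an arbitrary clustering.

> **Algorithm 1** Relative-Min-Sum$(X,k,d,\eta)$
>
> 1. Compute a clustering $G$ with Algorithm 2.
> 2. Compute measures $A_j$, sets $Y_j$, rates $\pi$ and prices $P$ with Algorithm 3.
> 3. From new samples, build convex functions $F_j$ with $F_j(\mu)\ge\Phi(\mu)$ whenever $0\le\mu\le Y_j$.
> 4. Minimize $\sum_jF_j(\mu_j)+\langle P,\xi\rangle$ over measures satisfying $\xi+\sum_j\mu_j=1$, $\mu_j\le Y_j$ and $\mu_j\preceq4SA_j$.
> 5. Round the fractional clustering $(\mu_j+\xi G_j)_j$ and output the result.

**Theorem 3.1.** *Let $d$ be a $\kappa$-metric. There is an algorithm running in time $\mathrm{poly}(n,k,1/\epsilon,\log\frac1\delta)$ that, for every user clustering, with probability at least $1-\delta$ outputs a $k$-clustering of cost at most $(1+\epsilon)\phi$. It uses $O(k\epsilon^{-2}\log^{11}\frac k\epsilon\cdot\log\frac1\delta)$ queries.*

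If the user clustering is optimal, this is a $(1+\epsilon)$-approximation. We have not optimized the power of the logarithm.

We begin with a partition of $X$ into *cells*, which needs no queries. For a measure $\mu$, let $\bar\mu$ be the measure obtained by averaging $\mu$ within each cell.

**Lemma 3.2.** *In polynomial time we can partition $X$ into $O(k\log n)$ cells such that every measure $\mu\le1$ satisfies $\Phi(\mu+\bar\mu)=O(\Phi(\mu)+OPT/k)$.*

*Proof.* Let $r_x(t)$ be the distance from $x$ to its $t$-th nearest point, counting $x$ itself. For $\lambda>0$ define
$$R_x=\min_{1\le t\le n}\max\{r_x(t),\lambda/t^2\},\qquad W(\lambda)=\sum_x\sqrt{R_x/\lambda}.$$
Then $0<R_x\le\lambda$, and the ball of radius $R_x$ around $x$ contains at least $\sqrt{\lambda/R_x}$ points. If $\mu\le1$ has mass $m>0$, at least $m/2$ points lie within $2d(x,\mu)/m$ of $x$. Therefore
$$R_x\le\max\{2d(x,\mu)/m,\ 4\lambda/m^2\}. \tag{3}$$

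*Choosing $\lambda$.* Apply (3) with $\mu$ the optimal cluster containing $x$. The AM–GM inequality gives $\sqrt{R_x/\lambda}\le3/m+d(x,\mu)/(2\lambda)$. Hence $W(\lambda)\le3k+OPT/(2\lambda)$.

We have $W(d_{\min})=n>4k$, and $W(\lambda)=1$ once $\lambda$ is at least $n^2$ times the largest distance. Also $W(2\lambda)\ge W(\lambda)/\sqrt2$. By repeated doubling we find $\lambda$ with $4k\le W(\lambda)\le6k$. For this value, $\lambda\le OPT/(2k)$.

*Choosing centers.* Scan the points in nondecreasing order of $R_x$. Make $x$ a center if every earlier center is farther than $2\kappa R_x$ from it. Then each $x$ is within $2\kappa R_x$ of a center scanned no later than $x$. The balls of radius $R_b$ around the centers $b$ are disjoint, since a common point would give $d(b,b')\le2\kappa\max\{R_b,R_{b'}\}$.

Every $y$ in the ball of $b$ has $R_y\ge R_b/(2\kappa)$. Otherwise some center $b'$ scanned before $b$ would satisfy $d(b,b')\le\kappa(R_b+2\kappa R_y)<2\kappa R_b$. So each ball contributes at least $(2\kappa)^{-1/2}$ to $W(\lambda)$, and there are $O(k)$ centers.

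*The cells.* Let $a(x)\le2\kappa\lambda$ be the distance from $x$ to its nearest center. Let $\rho(x)$ be the least number of the form $2^i\lambda/n^2$, with $i\ge0$ an integer, that is at least $a(x)$. A cell consists of the points with the same nearest center and the same $\rho$. There are $O(k\log n)$ cells.

Let $\mu\le1$ have mass $m>0$, and choose $c$ with $d(c,\mu)\le\Phi(\mu)/m$. By (3), $m^2R_c\le2\Phi(\mu)+4\lambda$. Since $\rho(x)\le2\kappa(d(x,c)+2\kappa R_c)+\lambda/n^2$, we get
$$m\langle\rho,\mu\rangle=O(\Phi(\mu)+\lambda).$$
If $x'$ is in the cell of $x$ and $y'$ is in the cell of $y$, then $d(x',y')=O(d(x,y)+\rho(x)+\rho(y))$. Averaging over the cells gives $\Phi(\mu+\bar\mu)=O(\Phi(\mu)+m\langle\rho,\mu\rangle)$. □

Querying every cell would cost a factor $\log n$. Algorithm 2 avoids this, because its linear program can cover cells from which no point was drawn.

> **Algorithm 2** Rough-Clustering$(X,k,d)$
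>
> Mark every cell active. While some cell is active, for at most $T$ rounds:
>
> 1. Let $p$ choose a uniform active cell and then a uniform point in it. Take a $\lceil16Sk\rceil$-sample $(B_j)_j$ from $p$.
> 2. Maximize $\sum_j\langle p,f_j\rangle$ over measures with $\sum_jf_j\le1$ and $f_j\preceq16SB_j$.
> 3. Retire each active cell on which $\sum_jf_j$ has average at least $1/2$. On that cell set $g_j=f_j$ for all $j$.
>
> Fail if a cell is still active. Otherwise place each $y$ independently in $G_j$ with probability $\bar g_j(y)/\sum_i\bar g_i(y)$.

**Lemma 3.3.** *Algorithm 2 uses $O(kT)$ queries. With probability at least $0.98$ it outputs a clustering with $\sum_j\Phi(C_j+G_j)=O(T^2\phi)$.*

*Proof.* Consider one round, with sample size $q$ and deficits $Z_j$. If $Z_j\le16S$, let $f_j$ be the set of active $y\in C_j$ with $\sigma(y\mid B_j)\le q\,p(y)$. Otherwise let $f_j=0$. This solution is feasible by (1). By Proposition 2.5, the expected $p$-mass that it leaves uncovered is at most
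$$\sum_j\Big(\frac{\mathbf EZ_j}{q}+p(C_j)\Pr[Z_j>16S]\Big)\le\frac18+\frac18 .$$
The optimal solution leaves no more uncovered. A cell that stays active is more than half uncovered, so in expectation at most half of the active cells stay active. The failure probability is thus $O(2^{-T}k\log n)\le0.01$.

Suppose that all cells retire. Then each $y$ joins $G_j$ with probability at most $2\bar g_j(y)$. Let $\mu=(C_j+g_j)/2\le1$, so that $C_j+2\bar g_j\le4(\mu+\bar\mu)$. By Lemma 3.2, the mean of $\Phi(C_j+G_j)$ over the last step is $O(\Phi(C_j+g_j)+OPT/k)$.

The measure $g_j$ is dominated by $16S$ times the sum of at most $T$ samples. By (2), $\mathbf E\Phi(C_j+g_j)=O(T^2\Phi(C_j))$, where $g_j=0$ on cells that never retire. Now sum over $j$, use $OPT\le\phi$, and apply Markov's inequality. □

From now on we fix such a clustering $G$ and call its nonempty clusters *groups*. Let $p_i$ be the distribution on the group $G_i$ proportional to $\sigma(y\mid G_i)$. By Proposition 2.3, $\sigma(y\mid G_i)\le Sp_i(y)$. Set $q=\lceil4STk/\eta\rceil$.

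> **Algorithm 3** Set-Prices$(G,\eta)$
>
> Mark every group active. For $\tau=1,\dots,T$, while some group is active:
>
> 1. Let $p$ be the average of $p_i$ over the active groups. Take $T$ independent $q$-samples $(A_j^{\tau,h})_j$ from $p$, for $h=1,\dots,T$.
> 2. For each active point $y$ and each $j$, set $\pi(y)=q\,p(y)$ and $\sigma_j(y)=\max_h\sigma(y\mid A_j^{\tau,h})$. Define $s(y)=\min\{1,\sigma_j(y)/\pi(y)\}$, where $j$ is the user's label of $y$.
> 3. For each active group $G_i$, draw and query $\lceil4T/\eta\rceil$ points from $p_i$. Retire the group if their average value of $s$ is at most $\eta$. Its points keep their current values of $\pi$, $\sigma_j$ and $s$.
>
> Fail if a group is still active. Otherwise define
> $$A_j=\sum_{\tau,h}A_j^{\tau,h},\qquad \ell_j(y)=\sum_\tau\min_h d(y,A_j^{\tau,h}),\qquad Y_j=\{y:\sigma_j(y)\le\pi(y)\},$$
> $$w_j(y)=\sqrt{\sigma_j(y)\ell_j(y)}\ \text{ for }y\in Y_j,\qquad P(y)=2\,d(y,G_i+4SA_i)\ \text{ for }y\in G_i .$$

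The algorithm knows these final objects without further queries. If $x\in Y_j$ retired in round $\tau$, then $\mathbf 1_x\preceq\sigma_j(x)A_j^{\tau,h}$ for every $h$. Hence $d(x,y)\le\sigma_j(x)\ell_j(y)$. Multiplying by the same inequality with $x$ and $y$ exchanged gives
$$d(x,y)\le w_j(x)\,w_j(y)\qquad\text{for all }x,y\in Y_j. \tag{4}$$

We define the *kept part* of $C_j$ and its variance parameter by
$$K_j=\{y\in C_j\cap Y_j:\ \ell_j(y)\le2ST\cdot P(y)\},\qquad V_j=\sum_{y\in K_j}\frac{w_j(y)^2}{\pi(y)} .$$
Let $K=\bigcup_jK_j$. One query for $y$ tells us which $K_j$, if any, contains it.

**Lemma 3.4.** *Algorithm 3 uses $O(kT^2/\eta)$ queries. With probability at least $0.96$ it succeeds and the following hold.*

*(a) $K_j\preceq4SA_j$ for every $j$.*

*(b) $\sum_j\Phi(K_j)+\sum_{y\notin K}P(y)\le\phi+O(\eta T^4\phi)$.*

*(c) $\sum_jV_j=O(\eta T^5\phi)$.*

*(d) $\sum_j\langle w_j,K_j\rangle^2=O(T^3\phi)$ and $\sum_j\langle w_j,Y_j\rangle^2=O(q^2T^6\phi)$.*

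*Proof.* Let $Z_j^{\tau,h}$ be the deficits of the samples. We first list the events that we need.

In round $\tau$ we have $\langle s,p\rangle\le q^{-1}\sum_{j,h}Z_j^{\tau,h}$, which has conditional mean at most $2STk/q\le\eta/2$. By Markov's inequality, in expectation at most half of the active groups stay active. So the algorithm fails with probability at most $k2^{-T}$. By the multiplicative Chernoff bound, a group with $\langle s,p_i\rangle>2\eta$ passes its test with probability at most $e^{-T}$.

Next, fix $j$ and $\tau$. By Proposition 2.5, except with probability $2\cdot2^{-T}$, some $h$ has $A_j^{\tau,h}\preceq2SC_j$ and some $h'$ has $Z_j^{\tau,h'}\le4S$.

All of these bad events together have probability at most $4kT2^{-T}\le0.01$. By (2), Proposition 2.5, Lemma 3.3 and Markov's inequality, with probability at least $0.97$ we also have
$$\sum_jd(G_j,G_j+A_j)=O(T^4\phi),\quad \sum_j\Phi(A_j)=O(T^4\phi),\quad \sum_j\Phi(C_j)\sum_{\tau,h}Z_j^{\tau,h}=O(T^2\phi). \tag{5}$$

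Assume that no bad event occurs and that (5) holds. Then
$$\ell_j(y)\le2ST\,d(y,C_j)\qquad\text{for all }y,j. \tag{6}$$
Every group has $\langle s,p_i\rangle\le2\eta$, so (1) gives $sG_i\preceq2S\eta\,G_i$. Therefore
$$\sum_ys(y)P(y)\le4S\eta\sum_id(G_i,G_i+4SA_i)=O(\eta T^4\phi). \tag{7}$$

(a) Consider the points of $C_j\cap Y_j$ retired in round $\tau$. Each has $\sigma(y\mid A_j^{\tau,h'})\le\pi(y)$, so these sensitivities sum to at most $Z_j^{\tau,h'}\le4S$. Apply (1) and sum over $\tau$.

(b) We have $\Phi(K_j)\le d(K_j,C_j)=\Phi(C_j)-\sum_{y\in C_j\setminus K_j}d(y,C_j)$. Let $y\in C_j\setminus K_j$. If $y\in Y_j$, then $P(y)<d(y,C_j)$ by (6) and the definition of $K_j$. If $y\notin Y_j$, then $s(y)=1$. In both cases $P(y)-d(y,C_j)\le s(y)P(y)$. Now use (7).

(c) For $y\in K_j$ we have $w_j(y)^2/\pi(y)=s(y)\ell_j(y)\le2ST\,s(y)P(y)$. Use (7) again.

(d) By the Cauchy–Schwarz inequality and (6),
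$$\langle w_j,K_j\rangle^2\le\langle\sigma_j,K_j\rangle\langle\ell_j,K_j\rangle\le\Big(\sum_{\tau,h}Z_j^{\tau,h}\Big)\,2ST\,\Phi(C_j).$$
For $y\in Y_j$ we have $\ell_j(y)\le d(y,A_j)\le\sigma_j(y)\Phi(A_j)$, and so $w_j(y)\le\pi(y)\sqrt{\Phi(A_j)}$. Also $\sum_y\pi(y)\le qT$. Both bounds now follow from (5). □

Fix an outcome satisfying Lemma 3.4. The next lemma shows that the functions $F_j$ only need to be accurate at the kept parts.

**Lemma 3.5.** *The output of Algorithm 1 has cost at most $\phi+O(\eta T^4\phi)+\sum_j(F_j(K_j)-\Phi(K_j))$.*

*Proof.* Every feasible solution satisfies
$$\Phi(\mu_j+\xi G_j)\le\Phi(\mu_j)+2d(\xi G_j,\mu_j+G_j)\le F_j(\mu_j)+\langle P,\xi G_j\rangle .$$
So the output costs at most the optimal value of the program. The solution $\mu_j=K_j$, $\xi=X\setminus K$ is feasible by Lemma 3.4(a), and Lemma 3.4(b) bounds its value. □

To estimate the kept parts, let $Q=qT$. Take a $Q$-sample from the distribution proportional to $\pi$, and let $N_j$ be the restriction of its $j$-th measure to $K_j$. Each point $y$ is drawn at least $\pi(y)$ times in expectation. Hence
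$$\mathbf EN_j=K_j,\qquad\mathbf E\Phi(N_j)=(1-1/Q)\Phi(K_j),\qquad\mathbf{Var}\langle f,N_j\rangle\le\sum_{y\in K_j}\frac{f(y)^2}{\pi(y)} \tag{8}$$
for every fixed function $f$.

*Proof of Theorem 3.1.* Set $\eta=\epsilon^2/T^8$ and $\gamma=\epsilon/T^3$. Take $T$ independent copies of $(N_j)_j$. For $x\in Y_j$, let $u_j(x)$ be the median of the $T$ values $d(x,N_j)$. Writing $z_+=\max\{z,0\}$, define
$$F_j(\mu)=\min_{t\ge0}\Big[\langle u_j,\mu\rangle+\gamma\langle w_j,\mu\rangle^2+\frac{t^2}{\gamma}+\sum_{x\in Y_j}\big(d(x,\mu)-u_j(x)-2t\,w_j(x)\big)_+\Big].$$
For $0\le\mu\le Y_j$, the cost $\Phi(\mu)=\sum_x\mu(x)d(x,\mu)$ is at most $\langle u_j,\mu\rangle+2t\langle w_j,\mu\rangle$ plus the last sum. So $F_j(\mu)\ge\Phi(\mu)$ by AM–GM. With $t$ and the positive parts as extra variables, step 4 is a convex quadratic program.

*The error at $K_j$.* By (4) and (8), $d(x,N_j)$ has mean $d(x,K_j)$ and standard deviation at most $v_j(x):=w_j(x)\sqrt{V_j}$. Let $e_j(x)=|u_j(x)-d(x,K_j)|$. If $e_j(x)>z\,v_j(x)$, then at least half of the copies deviate by that much. By Chebyshev's inequality, for $z\ge1$ this has probability at most $2^T(z^{-2})^{T/2}=(2/z)^T$. Integrating over $z\ge4$ gives
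$$\mathbf E\big(e_j(x)-4v_j(x)\big)_+\le2^{-T}v_j(x).$$
Choosing $t=2\sqrt{V_j}$ in the definition of $F_j$, we get
$$F_j(K_j)-\Phi(K_j)\le4\sqrt{V_j}\,\langle w_j,K_j\rangle+\gamma\langle w_j,K_j\rangle^2+\frac{4V_j}{\gamma}+2\sum_{x\in Y_j}\big(e_j(x)-4v_j(x)\big)_+ .$$
Taking expectations and using AM–GM twice,
$$\mathbf E\big[F_j(K_j)-\Phi(K_j)\big]\le2\gamma\langle w_j,K_j\rangle^2+\gamma\,4^{-T}\langle w_j,Y_j\rangle^2+\frac{9V_j}{\gamma}.$$
Our choice of $T$ ensures $4^{-T}q^2T^6=O(1)$. By Lemma 3.4, the sum over $j$ is therefore $O(\gamma T^3\phi+\eta T^5\phi/\gamma)=O(\epsilon\phi)$.

Each term $F_j(K_j)-\Phi(K_j)$ is nonnegative, so their sum is $O(\epsilon\phi)$ with probability at least $0.99$. By Lemmas 3.3–3.5, the output has cost $(1+O(\epsilon))\phi$ with probability at least $0.9$. The number of queries is always $O(kT^3/\eta)=O(k\epsilon^{-2}T^{11})$.

*Removing the dependence on $n$.* If $\log n\le(k/\epsilon)^4$, then $T=O(\log\frac k\epsilon)$, as required. Otherwise $k\epsilon^{-2}\le\sqrt{\log n}$ and $T=O(\log\log n)$. The number of possible answer sequences is then $k^{O(k\epsilon^{-2}T^{11})}=n^{O(1)}$. In this case we make no queries. We fix the random bits, run the algorithm on every consistent answer sequence, and keep the cheapest output. One of these sequences is the user's.

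Finally, we rescale $\epsilon$ by a constant, repeat $O(\log\frac1\delta)$ times, and output the cheapest clustering found. □

### 3.3 Distances of Negative Type

The error above is of the order of a standard deviation. For negative type there is an upper bound whose error is of the order of a variance, and this saves a factor $1/\epsilon$.

**Theorem 3.6.** *If $d$ has negative type, the guarantee of Theorem 3.1 can be achieved with $O(k\epsilon^{-1}\log^{7}\frac k\epsilon\cdot\log\frac1\delta)$ queries.*

*Proof.* Set $\eta=\epsilon/T^5$ and take one copy of $(N_j)_j$. If $|Y_j|\le1$, let $F_j=0$, which equals $\Phi$ on the feasible measures. Otherwise let $c\in Y_j$ minimize $w_j$, and put $r=w_j(c)$. By (4), $r>0$ and
$$b_j(y):=\tfrac12\big(r+d(y,c)/r\big)\le w_j(y)\qquad\text{for }y\in Y_j .$$
For every signed function $\Delta$ supported on $Y_j$, expanding the squared distances around $v_c$ gives
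$$\Phi(\Delta)=2\langle1,\Delta\rangle\,d(c,\Delta)-2\Big\|\sum_y\Delta(y)(v_y-v_c)\Big\|_2^2\le2\langle b_j,\Delta\rangle^2 .$$
The last step is $zz'\le((z+z')/2)^2$ with $z=r\langle1,\Delta\rangle$ and $z'=d(c,\Delta)/r$. Define the convex quadratic
$$F_j(\mu)=2d(\mu,N_j)-\Phi(N_j)+2\langle b_j,\mu-N_j\rangle^2 .$$
Since $\Phi(\mu)=2d(\mu,N_j)-\Phi(N_j)+\Phi(\mu-N_j)$, we have $F_j(\mu)\ge\Phi(\mu)$. By (8),
$$\mathbf E\big[F_j(K_j)-\Phi(K_j)\big]\le\Phi(K_j)/Q+2V_j .$$
As $Q\ge1/\eta$, Lemma 3.4(c) bounds the sum over $j$ by $O(\eta T^5\phi)=O(\epsilon\phi)$. The number of queries is $O(kT^2/\eta)=O(k\epsilon^{-1}T^7)$. We finish as in the proof of Theorem 3.1. □

### 3.4 Same-Cluster and Noisy Queries

**Corollary 3.7.** *Theorems 3.1 and 3.6 hold with same-cluster queries, using $k$ times as many queries. They also hold if every cluster-assignment query, including a repeated one, is independently wrong with probability at most a given $\alpha<1/2$. In that case the number of queries and the running time grow by a factor $O((1-2\alpha)^{-2}\log\frac k\epsilon)$.*

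*Proof.* For same-cluster queries, compare each queried point with one representative of every cluster seen so far, as in [3, 21]. For noisy queries, repeat each query and take the most frequent answer. By Hoeffding's inequality, all answers in one run are then correct with probability at least $0.99$. □

## 4 LOWER BOUNDS

An algorithm with unlimited time needs no queries, so our lower bounds require a complexity assumption. We assume that there is no $c>0$ for which 3-SAT formulas of size $m$ can be decided in randomized time $2^{O(m^{1-c})}$.

We use the following consequence of the quasi-linear PCP theorem [10] and the linear-size reductions of [19]. There are constants $D,\zeta>0$ and a polynomial-time map from formulas of size $m$ to graphs $H$, with $N\le m\,\mathrm{polylog}\,m$ vertices and maximum degree at most $D$, such that estimating the maximum cut $\mathrm{mc}(H)$ within $\zeta N$ decides satisfiability.

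**Theorem 4.1.** *Under this assumption, consider algorithms that run in time $\mathrm{poly}(n,k,1/\epsilon)$, query an optimal clustering, and succeed with probability at least $2/3$.*

1. *If $O(k^a\epsilon^{-b})$ queries give a $(1+\epsilon)$-approximation on all metrics of negative type, then $a\ge1$ and $b\ge1$.*
2. *For arbitrary distances in $[0,1]$ and $k=3$, no finite ratio is achievable with $O(n^{1-c})$ queries, for any $c>0$.*

*Proof.* An algorithm making $t$ queries can be simulated without an oracle by trying all $k^t$ answer sequences and keeping the cheapest output.

For part 2, let $d$ be the adjacency matrix of a graph. Any finite ratio then decides 3-colorability, and 3-SAT reduces to 3-colorability on $O(m)$ vertices.

For part 1, let $\omega$ be a symmetric weight matrix with zero diagonal and absolute row sums at most a constant $B$. For $x\ne y$ set $d(x,y)=1-\omega(x,y)/(3B)$. These values lie in $[2/3,4/3]$, so $d$ is a metric. If $\Delta$ sums to zero, then $\Phi(\Delta)=-\|\Delta\|_2^2-\Delta^\top\omega\Delta/(3B)\le0$. By Schoenberg's criterion [20], this condition means that $d$ has negative type.

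The *weight* of a clustering is the sum of $\omega$ over the unordered pairs inside clusters. The cost equals $\sum_j|C_j|(|C_j|-1)$ minus $2/(3B)$ times the weight, and the first sum is smallest when the sizes are equal. Suppose that some maximum-weight $k$-clustering has equal sizes. Then a $(1+\epsilon)$-approximation has weight within $O(\epsilon n^2/k)$ of the maximum. We apply this observation twice.

*The exponent of $\epsilon$.* Let $k=2$. Take two disjoint copies of $H$, with weight $-1$ on each edge. The maximum weight is $2(\mathrm{mc}(H)-|E|)$. It is attained with equal sizes by using opposite cuts in the two copies. With $\epsilon$ a small multiple of $1/N$, we decide satisfiability in time $2^{O(N^b)}\mathrm{poly}(m)$. Hence $b\ge1$.

*The exponent of $k$.* Create a point for every vertex, and two points $e^+,e^-$ for every edge $e$. Assign weights as follows:

- weight $1$ between a vertex $v$ and $e^\pm$, when $v\in e$;
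- weight $-2D$ between adjacent vertices;
- weight $-2$ between $e^+$ and $f^-$, when $e\cap f\ne\emptyset$.

All other weights are zero. Let $k=N+2|E|$, and add points with zero weights until $n=(D+1)k$.

We claim that the maximum weight is $|E|+\mathrm{mc}(H)$. Given a maximum cut with sides $+$ and $-$, put each edge point with an endpoint of its own sign if there is one, and alone otherwise. This gives the claimed weight. Each cluster has at most $D+1$ points, so the added points can make all $k$ sizes equal.

Conversely, take any clustering. If a cluster contains a negative pair, moving one member to a new singleton does not decrease the weight. Repeat until no negative pair remains. Each edge point now contributes at most 1. The edge points that contribute with a vertex $v$ all have the same sign, which we assign to $v$. If both $e^+$ and $e^-$ contribute, then $e$ is cut by this assignment. This proves the claim.

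Here $n^2/k=O(N)$, so a small constant $\epsilon$ suffices. We decide satisfiability in time $2^{O(N^a\log N)}\mathrm{poly}(m)$. Hence $a\ge1$. □

## 5 DISCUSSION

A relaxed triangle inequality is enough to replace the additive guarantee for semi-supervised min-sum clustering by a relative one, with a number of labels nearly linear in $k$ and independent of $n$. For negative type we have determined the exponents of both $k$ and $1/\epsilon$, under the stated assumption. For general metrics our bounds place the exponent of $1/\epsilon$ between 1 and 2.

Several questions remain. We do not handle persistent noise, where a repeated query returns the same wrong label. Our guarantee concerns the cost of the output, and not the fraction of points labeled as the user would label them. Finally, the algorithm reads all distances and solves large convex programs, and we have not tested it experimentally. It would be useful to know whether a greedy rule like that of [21] can achieve the same guarantee.
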